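\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\ID{\mathbf{1}}
\def\eps{\varepsilon}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\title{Statistical Inference for Contextual Bandits with an Unknown Policy:\\ The Exact Price of Adaptivity}
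\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit data are often analyzed without the probabilities with which the actions were drawn. We determine what this costs in a correctly specified linear model with $p\to\infty$ covariates and a horizon $T$ of order $p\log p$, when an arm is played with probability at least $\eps$. If the policy ignores the rewards, or if its probabilities are logged, the minimax squared error for one coefficient is asymptotically $V/(\eps T)$, where $V$ is the usual least squares variance. We prove that under an unknown adaptive policy it is $V/\{\eps(T-T^*)\}$, where $T^*=\frac{1-\eps}{\eps}\,p\log p$. Below $T^*$ no root-$T$ consistent estimator exists, and we find the exact exponent of the risk. The lower bound constructs policies that are almost Bernoulli trials and yet erase all the information about the coefficient from $T^*$ rounds. The matching estimator is fully online and leads to uniformly valid confidence intervals of optimal fixed length.
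\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{robbins1952}, bandit algorithms have been used to run experiments in which each action responds to the earlier outcomes. The resulting data are later used to estimate effects and to attach confidence intervals to them. By that time the policy may be unavailable. It may have been a proprietary system, a mixture of several systems, or the judgment of a clinician. The analyst then has the covariates, actions and rewards, and some assurance that every arm was explored.

Consider the linear contextual bandit $Y_t=X_t^\top\theta^*_{A_t}+\cE_t$, with \emph{i.i.d.} covariates $X_t\in\R^p$, actions $A_t\in\{0,1\}$ and standard normal noise. \citet{chang2022} study inference for this model by weighted stochastic gradient descent (SGD). For fixed $p$ and convergent policies, they find that inverse probability weights inflate the variance and that the unweighted gradient is best. This suggests that the action probabilities, or propensities, can be discarded. They also meet two costs of adaptivity. The remainder in their Bahadur representation is larger than for independent data, and the $\eps$-greedy policy has to be altered near the degenerate model $\theta_0^*=\theta_1^*$, which leaves their inference valid pointwise but not uniformly. Both costs are established for a particular estimator. We ask which cost is unavoidable: \emph{how well can a coefficient be estimated if the policy is adaptive and unknown?}

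Suppose only that arm $1$ is always chosen with probability at least $\eps$. Let $\psi=c^\top\theta_1^*$ for a unit vector $c$, and let $\Sigma=\E XX^\top$. If the policy ignores the rewards, it need not be known. Least squares then has risk about $c^\top\Sigma^{-1}c/(\eps T)$ or less as soon as $T\gg p$. Our main result is that for adaptive policies, as $p\to\infty$ with $T$ of order $p\log p$,
\begin{equation}\label{eq:intro}
\inf_{\hat\psi}\ \sup_{\theta^*,\ \text{policy}}\E(\hat\psi-\psi)^2=(1+o(1))\,\frac{c^\top\Sigma^{-1}c}{\eps T-(1-\eps)\,p\log p},
\end{equation}
provided that the denominator is a positive fraction of $\eps T$. The price of adaptivity is therefore a fixed number of rounds, $T^*=\frac{1-\eps}{\eps}p\log p$. If $T=\kappa T^*$ with $\kappa<1$, the minimax risk is $p^{-\kappa+o(1)}$. If $T$ is any large constant multiple of $p$, the risk is $p^{-o(1)}$, so that one coefficient is almost as hard to estimate as the entire vector. This happens although the model is correct, there is no confounding, and the design is well conditioned.

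Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all estimators by constructing policies that erase information. Their propensities all equal $\eps+o(1)$. The bound extends to quantile and logistic regression.
\item We give an estimator that attains \eqref{eq:intro} in one pass, with $\mathcal O(p)$ memory and work per round. It uses no propensities and requires no continuity, convergence or stability of the policy. We also determine the shortest uniformly valid confidence intervals of fixed length.
\item We quantify the value of approximate knowledge of the policy. If the propensities are known to lie in $[\eps,\eps+p^{-\beta}]$, the number of lost rounds is $(1-2\beta)\frac{1-\eps}{\eps}p\log p$. The loss disappears only at accuracy $p^{-1/2}$.
\end{itemize}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:theory} states the minimax theorem, the two results from which it follows, and its consequence for inference. Section~\ref{sec:examples} treats other targets and models. The notation and the proofs are in the appendices.

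\subsection{Related works}

\paragraph{Inference with known or stable policies}
\citet{hadad2021}, \citet{zhang2021} and \citet{chen2021} weight the observations by functions of the propensities. \citet{leiner2026} treat general functionals in this way and ask when the policy may be estimated instead. Another line derives the normality of standard estimators from stability of the design \citep{lai1982,praharaj2025,shen2026}. These results need either access to the policy or a restriction on its behavior.

\paragraph{Inference with unknown policies}
The closest method is the W-decorrelation of \citet{deshpande2018}, which uses predictable weights and no propensities. They observe that it amounts to implicit SGD run backward in time. Its variance exceeds that of least squares by a slowly diverging factor. The first stage of our estimator is an averaged version of it, in the sense of \citet{polyak1992}. The second stage modifies the randomized Kaczmarz iteration \citep{strohmer2009}. \citet{lin2023} allow growing dimension when few coordinates are adaptive and $T\gg p^2\log^2T$.

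\paragraph{Lower bounds}
\citet{lattimore2023} and \citet{khamaru2025} show that adaptivity can inflate the normalized squared error of one coefficient by a factor of order $p\log T$. Their designs choose the whole covariate vector and have no exploration floor. We know of no earlier lower bound beyond the classical one for \emph{i.i.d.} covariates with such a floor. Our construction makes the regression and the propensity dependent under the prior, an idea due to \citet{robins1997} and \citet{robins2009} in nonparametric problems with independent data. Its use of small Gaussian measurements to couple posterior distributions is inspired by stochastic localization \citep{eldan2013}.

\section{Problem Setup}\label{sec:setup}

At round $t$, a covariate $X_t\in\R^p$ is drawn from a fixed law, independently of the history $\cH_{t-1}=\{X_s,A_s,Y_s\}_{s<t}$. The action $A_t\in\{0,1\}$ equals $1$ with probability $\pi_t(X_t,\cH_{t-1})$. The reward is
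\begin{equation}\label{eq:model}
Y_t=X_t^\top\theta^*_{A_t}+\cE_t,
\end{equation}
where $\cE_t\sim\N(0,1)$ is independent of $(\cH_{t-1},X_t,A_t)$. Any other known noise level reduces to this one by scaling. The parameter lies in $\Theta=\{\theta^*:\|\theta_0^*\|\le B,\ \|\theta_1^*\|\le B\}$ for a constant $B>0$.

A policy is any sequence $\pi=(\pi_t)$ of measurable functions with values in $[0,1]$. For fixed $\eps\in(0,1)$ and $\beta\ge0$, let
\[
\Pi_\beta=\{\pi:\ \eps\le\pi_t\le\eps+p^{-\beta}\ \text{ for all }t\}.
\]
The main case is $\beta=0$, where the upper constraint is void and only the exploration floor remains. A positive $\beta$ describes a nominal Bernoulli trial that may deviate slightly from its protocol.

The target is $\psi=c^\top\theta_1^*$, where $\|c\|=1$. Its minimax risk is
\[
\cR_T=\inf_{\hat\psi}\ \sup_{\theta^*\in\Theta,\ \pi\in\Pi_\beta}\E(\hat\psi-\psi)^2 ,
\]
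where $\hat\psi$ ranges over all possibly randomized functions of $\cH_T$. The law of the covariates is regarded as known. We write
\[
\Sigma=\E XX^\top,\qquad V=c^\top\Sigma^{-1}c,\qquad \omega=\frac{\eps}{1-\eps},\qquad \ell=\log p,\qquad P_t=\frac{X_tX_t^\top}{\|X_t\|^2}.
\]

\begin{assumption}\label{as:X}
For a constant $L\ge1$ that does not depend on $p$:
\begin{enumerate}[(a)]
\item $\Sigma\succeq L^{-1}I_p$, and $\E\exp\{(v^\top X)^2/L^2\}\le2$ for every unit vector $v$;
\item $\E(p/\|X\|^2)^4\le L$ and $\Pr(\|X\|^2<p/L)\le Lp^{-2}$;
\item $\E\big[XX^\top/\|X\|^2\big]=I_p/p$.
\end{enumerate}
\end{assumption}

Condition (c) fixes the coordinates by the normalization of \citet{tyler1987}. Conditions (a) and (b) ask for light tails and nondegeneracy in those coordinates.

\begin{example}[Symmetric covariates]
The law $\N(0,I_p)$ with $p\ge9$ and the uniform law on $\{-1,1\}^p$ satisfy Assumption~\ref{as:X}. Condition (c) follows from symmetry.
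\end{example}

\begin{example}[An intercept or a nonzero mean]
Let $X=(aX',X'')$, where $X''\sim\N(0,I_{p-1})$ and $X'$ is either the constant $1$ or an independent $\N(\mu,1)$ variable with fixed $\mu$. The matrix in (c) is diagonal, has trace one, and has equal last $p-1$ entries. Its first entry is continuous and increasing in $a>0$, and equals $(1+o(1))a^2\E X'^2/p$. Thus Assumption~\ref{as:X} holds for large $p$ with a scale $a\to(\E X'^2)^{-1/2}$.
\end{example}

\section{Minimax Risk under an Unknown Adaptive Policy}\label{sec:theory}

\subsection{The exact risk}

Define
\[
\tau^*=\frac{1-2\beta}{\omega},\qquad T^*=\tau^*p\log p,\qquad \sigma_T^2=\frac{V}{\eps\,(T-T^*)}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:X} holds and that $\beta\in[0,1/2)$. Let $p\to\infty$ with $T\ge2p$ and $T/(p\log p)\to\tau\in[0,\infty)$.
\begin{enumerate}[(a)]
\item If $\tau\le\tau^*$, then $\cR_T=p^{-2\beta-\omega\tau+o(1)}$. In particular, $T\cR_T$ grows polynomially when $\tau<\tau^*$.
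\item If $\tau>\tau^*$, then $\cR_T=(1+o(1))\,\sigma_T^2$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, combines Theorems~\ref{thm:erase} and~\ref{thm:upper} below. The loss requires the policy to be both adaptive and unknown, as the following standard comparison shows.

\begin{proposition}\label{prop:bench}
In the setting of Theorem~\ref{thm:main}, suppose that $T/p\to\infty$. The minimax risk is $(1+o(1))V/(\eps T)$ in each of the following cases:
\begin{enumerate}[(a)]
\item the policy is unknown, but $\pi_t$ does not depend on past rewards;
\item the policy is arbitrary in $\Pi_\beta$, but the values $\pi_t(X_t,\cH_{t-1})$ are given to the estimator.
\end{enumerate}
\end{proposition}

\subsection{Erasure of information}

The next theorem says that a policy can make its last $m$ rounds useless for learning $\psi$. The whole trajectory is then no more informative than one Gaussian observation with the precision of the preceding rounds.

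\begin{theorem}\label{thm:erase}
In the setting of Theorem~\ref{thm:main}, write $T=n+m$, where $m\ge0$ and either $n=0$ or $n\ge p$. Fix $k$, and let $\psi_1,\dots,\psi_k$ be numbers with
\begin{equation}\label{eq:delta}
|\psi_i|\le\delta:=p^{-\beta}e^{-\omega m/(2p)}\ell^{-7}.
\end{equation}
Put $\cI=(1+1/\ell)\,\eps n/V$. There are priors $\Lambda_1,\dots,\Lambda_k$ on $\Theta\times\Pi_\beta$ and a single Markov kernel $\mathsf K$ such that, for each $i$:
\begin{enumerate}[(a)]
\item under $\Lambda_i$, we have $\theta_0^*=0$, $\|\theta_1^*\|=\mathcal O_p(1/\ell)$, $\psi=\psi_i+o_p(T^{-1/2})$, and $\eps\le\pi_t\le\eps+p^{-\beta}/\ell$, with $\pi_t\equiv\eps$ for $t\le n$;
\item the law of $\cH_T$ under $\Lambda_i$ is within total variation distance $o(1)$ of the law obtained by applying $\mathsf K$ to $W\sim\N(\sqrt{\cI}\,\psi_i,1)$.
\end{enumerate}
\end{theorem}

We describe the idea for $k=2$ and give the proof in Appendix~\ref{app:erase}. Under each hypothesis the posterior of $\theta_1^*$ is kept exactly Gaussian, and the two posteriors share their covariance. Let $D_t$ be the difference of their means. The policy takes a weak private measurement of $X_t^\top\theta_1^*$. We couple the measurements under the two hypotheses so that arm $1$ is played only when both predict the same reward. The reward then cannot distinguish them. In exchange, the difference evolves approximately as
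\begin{equation}\label{eq:xi}
D_t\approx(I_p+\xi_tP_t)D_{t-1},\qquad \xi_t=\begin{cases}-1,&A_t=1,\\ \ \ \omega,&A_t=0,\end{cases}
\end{equation}
so $\E\|D_t\|^2$ grows by a factor $1+\omega/p$ per round. The propensities stay admissible while $\|D_t\|$ is somewhat below $p^{-\beta}$. Growth from $T^{-1/2}$ to that size takes about $T^*$ rounds.

\begin{remark}[What the policy needs to know]
The least favorable policy depends on $\theta^*$. Some such dependence is necessary, since a policy that is the same for all $\theta^*$ falls under Proposition~\ref{prop:bench}(b). The dependence is weak. The parameter enters the auxiliary experiments of Appendix~\ref{app:erase} only through the rewards and through an unrecorded forecast of $X_t^\top\theta_1^*$. The error of this forecast is independent of $\cE_t$, and with high probability its variance is at least of order $\log^2p$. By part (a), the hard instances also lie near the degenerate model.
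\end{remark}

\subsection{An online estimator and its Bahadur representation}

Split the horizon as $T=n+m+p$, with $n\ge p$ and $m\ge0$. The estimator is
\begin{equation}\label{eq:est}
\hat\psi=\frac1n\sum_{t=1}^nw_tY_t+\sum_{t=n+1}^Tw_tY_t,
\end{equation}
where each weight $w_t$ is computed before $Y_t$ is seen. A vector $r_t$ records the part $r_t^\top\theta_1^*$ of the target that remains to be estimated.

\begin{itemize}
\item \emph{Averaging} ($t\le n$). With step size $\eta=\eta_0p^{-2/3}n^{-1/3}$ and $u_0=0$, set
\begin{equation}\label{eq:stage1}
v_t=u_{t-1}+\eta c,\qquad w_t=\frac{A_tX_t^\top v_t}{1+\eta\|X_t\|^2},\qquad u_t=v_t-\eta w_tX_t .
\end{equation}
At the end of this stage, let $r_n=u_n/(\eta n)$.
\item \emph{Bias removal} ($n<t\le n+m$). With $\rho=(1+\omega/p)^{-1}$ and $\xi_t$ as in \eqref{eq:xi}, set
\begin{equation}\label{eq:stage2}
w_t=\rho(1+\omega)\frac{A_tX_t^\top r_{t-1}}{\|X_t\|^2},\qquad r_t=\rho\,(I_p+\xi_tP_t)\,r_{t-1}.
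\end{equation}
\item \emph{Nominal weighting} ($t>n+m$). Set $w_t=A_tX_t^\top\Sigma^{-1}r_{n+m}/(\eps p)$. When $\beta=0$, one may set these weights to zero instead.
\end{itemize}

Each round costs $\mathcal O(p)$ operations, apart from one linear solve when $\beta>0$. The same random matrices drive \eqref{eq:xi} and \eqref{eq:stage2}, which is why the two bounds match. Let $\Sigma_t=\E(A_tX_tX_t^\top\mid\cH_{t-1})$, and note that $\Sigma_t\succeq\eps\Sigma$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:X} holds and that $\beta\in[0,1/2]$. There are constants $\eta_0,C>0$, depending only on $(\eps,B,L)$, such that for all $\theta^*\in\Theta$ and $\pi\in\Pi_\beta$,
\[
\hat\psi-\psi=M+R,\qquad M=\frac1n\sum_{t=1}^nw_t\cE_t,
\]
where
\begin{align*}
\E M^2&\le\Big\{1+C\Big(\frac pn\Big)^{1/3}\Big\}\frac1{n^2}\sum_{t=1}^n\E\,c^\top\Sigma_t^{-1}c\ \le\ \Big\{1+C\Big(\frac pn\Big)^{1/3}\Big\}\frac{V}{\eps n},\\
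\E R^2&\le\frac Cn\Big(\frac pn\Big)^{1/3}+Cp^{-2\beta}\Big(1+\frac\omega p\Big)^{-m}.
\end{align*}
\end{theorem}

\begin{remark}[Efficiency under favorable policies]
Theorem~\ref{thm:upper} is nonasymptotic, and the factor $1/\eps$ appears in its leading term only for policies that seldom play arm $1$ in some direction. If $p$ is fixed and $\Sigma_t\to H_1$ in probability, then $m=\lceil\sqrt T\rceil$ gives $\limsup T\,\E(\hat\psi-\psi)^2\le c^\top H_1^{-1}c$. This is the variance of the optimally weighted SGD of \citet{chang2022}.
\end{remark}

\subsection{Online statistical inference}

Suppose that $\tau>\tau^*$, and use \eqref{eq:est} with $m=\lceil T^*+p\sqrt\ell\,\rceil$. The quadratic variation $Q=n^{-2}\sum_{t\le n}w_t^2$ need not concentrate, so $M$ need not be asymptotically normal. We pad it with independent noise, a device familiar from proofs of martingale limit theorems \citep{bolthausen1982}. With an independent $N\sim\N(0,1)$, let
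\[
\tilde\psi=\hat\psi+(\bar Q-Q)_+^{1/2}N,\qquad \bar Q=\big\{1+(p/n)^{1/4}\big\}\frac{V}{\eps n}.
\]

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:main}(b), $(\tilde\psi-\psi)/\sigma_T$ converges in distribution to $\N(0,1)$, uniformly over $\Theta\times\Pi_\beta$. Conversely, for any estimators $\check\psi$ and any $z>0$,
\[
\limsup_{p\to\infty}\ \inf_{\theta^*\in\Theta,\ \pi\in\Pi_\beta}\Pr\big(|\check\psi-\psi|\le z\sigma_T\big)\le2\Phi(z)-1 .
\]
Hence $\tilde\psi\pm z_{\alpha/2}\sigma_T$ is asymptotically the shortest interval of fixed length with uniform coverage $1-\alpha$.
\end{corollary}

\section{Practical Examples}\label{sec:examples}

\subsection{Greedy policies and treatment effects}

The class $\Pi_0$ contains every greedy policy that explores uniformly with probability at least $2\eps$, whichever estimator drives it. It also contains exponential policies and Thompson sampling, clipped at $\eps$. Theorem~\ref{thm:upper} and the interval of Corollary~\ref{cor:ci} apply to these policies unchanged, at and near the degenerate model.

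Decisions depend on the contrast $c^\top(\theta_1^*-\theta_0^*)$, which has the same threshold.

\begin{corollary}\label{cor:contrast}
In the setting of Theorem~\ref{thm:main}, let $\eps<1/2$ and allow all policies with $\eps\le\pi_t\le1-\eps$. The minimax risk for $c^\top(\theta_1^*-\theta_0^*)$ is $p^{-\omega\tau+o(1)}$ if $\tau\le1/\omega$, and is of order $1/T$ if $\tau>1/\omega$.
\end{corollary}

\subsection{Quantile and logistic regression}

After a known shift of the noise, \eqref{eq:model} is a quantile regression model at any given level. Our lower bounds therefore hold for quantile regression over any class of noise laws that contains the shifted Gaussian. Binary rewards need a short additional argument.

\begin{corollary}\label{cor:logit}
Replace \eqref{eq:model} by the logistic model in which $Y_t\in\{-1,1\}$ and $\Pr(Y_t=1\mid\cH_{t-1},X_t,A_t)=\{1+\exp(-X_t^\top\theta^*_{A_t})\}^{-1}$. Under the other conditions of Theorem~\ref{thm:main}, if $\tau<\tau^*$, then $\cR_T\ge p^{-2\beta-\omega\tau+o(1)}$.
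\end{corollary}

\begin{remark}[Scope]
The lower bounds concern the worst policy in the class, and do not say that a given algorithm such as $\eps$-greedy loses $T^*$ rounds. They remain valid if the covariate law is unknown, but our matching estimator uses the normalization in Assumption~\ref{as:X}(c). We do not prove a matching upper bound for the logistic model. Our relative error bounds in Theorem~\ref{thm:main}(b) decay only as powers of $1/\log p$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Notations}

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\phi,\Phi$ for the standard normal density and distribution function. The symbols $\mathcal O_p$ and $o_p$ denote orders in probability. We abbreviate $\theta=\theta_1^*$ and $\E_{t-1}=\E(\,\cdot\mid\cH_{t-1})$. Constants $C$ may change from line to line. They depend only on $(\eps,B,L)$ and, outside Appendix~\ref{app:upper}, on $k$ and an upper bound for $T/(p\ell)$.

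Assumption~\ref{as:X} gives $C^{-1}I_p\preceq\Sigma\preceq CI_p$, so that $C^{-1}\le V\le C$. With the Cauchy--Schwarz inequality it also gives, for unit vectors $v,v'$,
\begin{equation}\label{eq:mom}
\E(v^\top X)^8\le C,\qquad \E\big[(v^\top X)^2\|X\|^2\big]\le Cp,\qquad \E\frac{(v^\top X)^2\{1+(v'^\top X)^2\}}{\|X\|^4}\le\frac C{p^2}.
\end{equation}
We use one result on random matrices \citep[Theorem 5.39 and Remark 5.40]{vershynin2012}. If $x_1,\dots,x_T\in\R^p$ are \emph{i.i.d.} and satisfy the tail condition in Assumption~\ref{as:X}(a), and if $T\ge p$, then
\begin{equation}\label{eq:cov}
\Pr\Big(\Big\|\frac1T\sum_{t=1}^Tx_tx_t^\top-\E x_1x_1^\top\Big\|>C\sqrt{p/T}\Big)\le2e^{-p}.
\end{equation}

\section{Proof of the erasure theorem}\label{app:erase}

The constant $\omega$ comes from the following coupling. It makes several shifted Gaussians coincide with probability close to $\eps'$, and keeps them close otherwise.

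\begin{lemma}\label{lem:coupling}
Let $\eps'\in(0,1)$ and $a\in\R^k$. There is a law for $(A,Z_1,\dots,Z_k)\in\{0,1\}\times\R^k$, depending measurably on $a$, such that:
\begin{enumerate}[(i)]
\item each $Z_i$ is $\N(0,1)$;
\item on the event $\{A=1\}$, the value $a_i+Z_i$ is the same for all $i$;
\item $\Pr(A=1\mid Z_i=z)=\eps'\min_j\phi(z+a_i-a_j)/\phi(z)$;
\item $\E(Z_i-Z_j)^2\le\dfrac{\eps'}{1-\eps'}(a_i-a_j)^2$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(y)=\eps'\min_j\phi(y-a_j)$ and $\bar g=\int g$. The function
\[
F_i(y)=\Phi(y-a_i)-\int_{-\infty}^yg
\]
is a continuous, strictly increasing map from $\R$ onto $(0,1-\bar g)$. With probability $\bar g$, set $A=1$ and let $U_1=\dots=U_k$ have density $g/\bar g$. Otherwise set $A=0$, draw one uniform variable on $(0,1-\bar g)$, and let $U_i$ be its image under $F_i^{-1}$. Put $Z_i=U_i-a_i$. The subdensity of $U_i$ is $g$ on $\{A=1\}$ and $\phi(\cdot-a_i)-g$ on $\{A=0\}$. This proves (i)--(iii).

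For (iv), if $a_i=a_j$ then $U_i=U_j$. Otherwise we may assume, by translation and symmetry, that $a_i=0$ and $a_j=d>0$. On $\{A=0\}$, write $U_i=u$ and $U_j=u+h$. Since $g>0$, we have $F_j(u+d)<F_i(u)$, and so $h>d$. The equation $F_j(u+h)=F_i(u)$ reads
\begin{equation}\label{eq:quantile}
\Phi(u+h-d)-\Phi(u)=\int_u^{u+h}g(y)\,dy .
\end{equation}
For $y\in[u,u+h]$, the point $y'=u+(y-u)(h-d)/h$ lies in $[y-d,y]$. Unimodality of $\phi$ gives $g(y)\le\eps'\min\{\phi(y),\phi(y-d)\}\le\eps'\phi(y')$. Changing variables to $y'$, we find that the right side of \eqref{eq:quantile} is at most $\eps'h/(h-d)$ times the left side, which is positive. Hence $h\le d/(1-\eps')$.

Thus $0\le U_j-U_i\le d/(1-\eps')$ always, and $\E(U_j-U_i)=d$. It follows that
\[
\E(Z_j-Z_i)^2=\E(U_j-U_i)^2-d^2\le\frac{d^2}{1-\eps'}-d^2=\frac{\eps'}{1-\eps'}\,d^2.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:erase}}

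\begin{proof}
Let $p$ be large, and set
\[
b=\frac{\Sigma^{-1}c}{V},\qquad s=\frac1{\ell\sqrt p},\qquad \lambda=\frac1{\ell^2},\qquad \eps'=\eps+\frac{p^{-\beta}}{\ell},\qquad \omega'=\frac{\eps'}{1-\eps'}.
\]
Then $c^\top b=1$, $b^\top\Sigma b=1/V$, $\|b\|\le C$ and $\omega'\le\omega+C/\ell$.

\medskip\noindent\textbf{Step 1: auxiliary experiments.}
In experiment $i\in\{1,\dots,k\}$, take $\theta_0^*=0$ and $\theta=\psi_ib+sG$ with $G\sim\N(0,I_p)$. Covariates and rewards follow the model, so $Y_t=A_tX_t^\top\theta+\cE_t$. The experiment produces a record $\cG_t$, which consists of $\cH_t$ and the variables $Z_{t',j}$ defined below, for $n<t'\le t$ and $j\le k$. From the record we compute vectors $\mu_t^1,\dots,\mu_t^k$ and a matrix $\Gamma_t\succ0$, by formulas that do not depend on $i$. They start at $\mu_0^j=\psi_jb$ and $\Gamma_0=s^2I_p$.

For $t\le n$, the action is an independent Bernoulli$(\eps)$ variable, and we put $\tilde\mu_t^j=\mu_{t-1}^j$ and $\tilde\Gamma_t=\Gamma_{t-1}$. For $t>n$, define
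\[
q_t=(X_t^\top\Gamma_{t-1}X_t)^{1/2},\qquad a_{t,j}=\frac{X_t^\top\mu_{t-1}^j}{\lambda q_t},\qquad Z_{t,i}=\lambda\frac{X_t^\top(\theta-\mu_{t-1}^i)}{q_t}+\sqrt{1-\lambda^2}\,N_t,
\]
where $N_t$ is a fresh standard normal variable. Using fresh randomness, draw $A_t$ and $(Z_{t,j})_{j\ne i}$ from their conditional law given $Z_{t,i}$ under Lemma~\ref{lem:coupling}, with $a=(a_{t,j})_j$. Then put, for every $j$,
\[
\tilde\mu_t^j=\mu_{t-1}^j+\lambda Z_{t,j}\frac{\Gamma_{t-1}X_t}{q_t},\qquad \tilde\Gamma_t=\Gamma_{t-1}-\lambda^2\frac{\Gamma_{t-1}X_tX_t^\top\Gamma_{t-1}}{q_t^2}.
\]
In every round, after the reward is observed, put
\begin{equation}\label{eq:kalman}
\mu_t^j=\tilde\mu_t^j+A_t\frac{Y_t-X_t^\top\tilde\mu_t^j}{1+X_t^\top\tilde\Gamma_tX_t}\tilde\Gamma_tX_t,\qquad \Gamma_t^{-1}=\tilde\Gamma_t^{-1}+A_tX_tX_t^\top .
\end{equation}

\medskip\noindent\textbf{Step 2: after round $n$, the record evolves identically in all experiments.}
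We show by induction that, in experiment $i$, the law of $\theta$ given $\cG_t$ is $\N(\mu_t^i,\Gamma_t)$. For $t\le n$ this is the usual conjugate update. Let $t>n$, and condition on $(\cG_{t-1},X_t)$. The pair $(\theta,Z_{t,i})$ is jointly Gaussian, with $Z_{t,i}\sim\N(0,1)$ and covariance $\lambda\Gamma_{t-1}X_t/q_t$. Hence $\theta$ given $Z_{t,i}$ is $\N(\tilde\mu_t^i,\tilde\Gamma_t)$. Given $Z_{t,i}$, the variables $A_t$ and $(Z_{t,j})_{j\ne i}$ are independent of $\theta$, so they do not change this law. Conditioning on $Y_t$ gives \eqref{eq:kalman} and completes the induction.

Because $Z_{t,i}\sim\N(0,1)$, the vector $(A_t,Z_{t,1},\dots,Z_{t,k})$ given $(\cG_{t-1},X_t)$ has exactly the law in Lemma~\ref{lem:coupling}, whatever $i$ is. Given this vector as well,
\[
Y_t\sim\N\big(A_tX_t^\top\tilde\mu_t^i,\ 1+A_tX_t^\top\tilde\Gamma_tX_t\big).
\]
We have $X_t^\top\tilde\mu_t^j=\lambda q_t(a_{t,j}+Z_{t,j})$. By Lemma~\ref{lem:coupling}(ii),
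\begin{equation}\label{eq:agree}
A_tX_t^\top\tilde\mu_t^1=\dots=A_tX_t^\top\tilde\mu_t^k .
\end{equation}
Therefore the conditional law of $\cG_T$ given $\cG_n=\cH_n$ is the same in all $k$ experiments.

It remains to check that the action probabilities are admissible. In Steps 3--5 we work in a fixed experiment $i$.

\medskip\noindent\textbf{Step 3: the covariance stays almost isotropic.}
By Assumption~\ref{as:X}(b), \eqref{eq:cov} and $T\le Cp\ell$, the event
\[
\Omega=\Big\{\min_{t\le T}\|X_t\|^2\ge p/L,\quad \sum_{t\le T}X_tX_t^\top\preceq Cp\ell\,I_p\Big\}
\]
has probability $1-o(1)$. For $t>n$, the Sherman--Morrison formula gives
\[
\tilde\Gamma_t^{-1}=\Gamma_{t-1}^{-1}+\frac{\lambda^2}{(1-\lambda^2)q_t^2}X_tX_t^\top .
\]
Suppose that $\Omega$ holds and that $\Gamma_{t'}\succeq s^2I_p/2$ for all $t'<t$. Then $q_{t'}^2\ge s^2p/(2L)$ for $n<t'\le t$, and so
\begin{equation}\label{eq:iso}
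I_p\preceq s^2\Gamma_t^{-1}\preceq I_p+\Big(\frac{4L\lambda^2}{p}+s^2\Big)\sum_{t'\le t}X_{t'}X_{t'}^\top\preceq\Big(1+\frac C\ell\Big)I_p .
\end{equation}
For large $p$ this implies $\Gamma_t\succeq s^2I_p/2$, so \eqref{eq:iso} holds on $\Omega$ for all $t\le T$ by induction. Let $\chi_t$ be the condition number of $\Gamma_t$. On $\Omega$ we have $\chi_t\le1+C/\ell$ and $q_t\ge1/(C\ell)$.

\medskip\noindent\textbf{Step 4: the means stay close.}
Fix $j,j'$ and let $D_t=\mu_t^j-\mu_t^{j'}$. The first $n$ updates give $\Gamma_n^{-1}\mu_n^j=s^{-2}\psi_jb+\sum_{t\le n}A_tX_tY_t$. Hence $D_n=(\psi_j-\psi_{j'})s^{-2}\Gamma_nb$, and $\|D_n\|\le C\delta$ because $\Gamma_n\preceq s^2I_p$.

For $t>n$, the reward terms in \eqref{eq:kalman} cancel by \eqref{eq:agree}, which leaves
\[
D_t=D_{t-1}+\lambda(Z_{t,j}-Z_{t,j'})\frac{\Gamma_{t-1}X_t}{q_t}.
\]
Parts (i) and (iv) of Lemma~\ref{lem:coupling} give
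\[
\E\big(\|D_t\|^2\mid\cG_{t-1},X_t\big)\le\|D_{t-1}\|^2+\omega'(X_t^\top D_{t-1})^2\frac{\|\Gamma_{t-1}X_t\|^2}{q_t^4}.
\]
Since $\|\Gamma_{t-1}X_t\|^2\le\|\Gamma_{t-1}\|q_t^2$, the last fraction is at most $\chi_{t-1}/\|X_t\|^2$. Assumption~\ref{as:X}(c) then yields
\[
\E\big(\|D_t\|^2\mid\cG_{t-1}\big)\le\big(1+\omega'\chi_{t-1}/p\big)\|D_{t-1}\|^2 .
\]
Thus $\|D_t\|^2/\prod_{t'=n+1}^t(1+\omega'\chi_{t'-1}/p)$ is a nonnegative supermartingale. By the maximal inequality, it stays below $C\ell\delta^2$ with probability at least $1-1/\ell$. On $\Omega$, the product is at most $\exp\{(\omega+C/\ell)m/p\}\le Ce^{\omega m/p}$, because $m\le Cp\ell$. By \eqref{eq:delta}, with probability $1-o(1)$,
\[
\max_{n\le t\le T}\|D_t\|\le Cp^{-\beta}\ell^{-13/2}.
\]

The covariate $X_t$ is independent of $D_{t-1}$, so $\Pr(|X_t^\top D_{t-1}|>\ell\|D_{t-1}\|)\le2e^{-\ell^2/L^2}$. Also $\Pr(|Z_{t,i}|>\ell)\le2e^{-\ell^2/2}$. Both bounds are $o(1/T)$. Taking a union over rounds and pairs, we find that with probability $1-o(1)$, for all $t>n$ and all $j,j'$,
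\begin{equation}\label{eq:good}
|Z_{t,i}|\le\ell,\qquad |a_{t,j}-a_{t,j'}|=\frac{|X_t^\top D_{t-1}|}{\lambda q_t}\le C\ell^4\cdot p^{-\beta}\ell^{-13/2}\le\frac{p^{-\beta}}{2\ell^2}.
\end{equation}

\medskip\noindent\textbf{Step 5: admissible policies.}
Let $f_t$ be the probability that $A_t=1$, given $\theta$ and everything drawn before $A_t$. For $t\le n$ it equals $\eps$. For $t>n$ it is given by Lemma~\ref{lem:coupling}(iii), so it is at most $\eps'$. Since $\phi(z+d)/\phi(z)\ge1-|zd|-d^2/2$, the event \eqref{eq:good} implies
\[
f_t\ge\eps'(1-p^{-\beta}/\ell)\ge\eps .
\]
Modify the experiment in two ways. From the first round at which $f_t<\eps$, play arm $1$ with probability $\eps$. If $\|\theta\|>B$, replace $\theta$ by $0$ and use probability $\eps$ throughout. We have $\|\theta\|\le C\delta+s\|G\|=\mathcal O_p(1/\ell)$, so a modification occurs with probability $o(1)$.

In the modified experiment, let $\pi_t$ be a version of $\Pr(A_t=1\mid\theta,X_t,\cH_{t-1})$. It is an average of numbers in $[\eps,\eps']$, so we may take it to have values in that interval, and to equal $\eps$ for $t\le n$. For each fixed $\theta$ this defines a policy in $\Pi_\beta$. Given $\theta$, the law of $X_t$ given $\cH_{t-1}$ and the law of $Y_t$ given $(\cH_{t-1},X_t,A_t)$ are those of the model. Hence this policy generates the same law of $\cH_T$ as the modified experiment.

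Let $\Lambda_i$ be the law of the resulting pair of parameter and policy. Outside an event of probability $o(1)$ we have $\psi-\psi_i=s\,c^\top G$, and $Ts^2\le C/\ell$. This proves (a).

\medskip\noindent\textbf{Step 6: the kernel.}
If $n=0$, Step 2 shows that the auxiliary experiments have a common law of $\cH_T$, and $\mathsf K$ simply outputs this law. Suppose that $n\ge p$. Given $W$, draw $(X_t,A_t)_{t\le n}$ from the Bernoulli design, and draw $G\sim\N(0,I_p)$ and $G'\sim\N(0,I_n)$. Let $z=(A_tX_t^\top b)_{t\le n}\in\R^n$. Then $\|z\|^2$ has mean $\eps n/V$ and variance at most $Cn$, so $\Pr(\|z\|^2>\cI)\le C\ell^2/n=o(1)$. When $\|z\|^2\le\cI$, set
\[
(Y_t)_{t\le n}=(sA_tX_t^\top G)_{t\le n}+\cI^{-1/2}Wz+\big(I_n-zz^\top/\cI\big)^{1/2}G',
\]
and otherwise set the rewards to zero. If $W\sim\N(\sqrt\cI\psi_i,1)$, the sum of the last two terms is $\N(\psi_iz,I_n)$. This reproduces the law of $\cH_n$ in experiment $i$, up to $o(1)$ in total variation. Continue with the common conditional law from Step 2, and output $\cH_T$. The resulting kernel does not depend on $i$. Together with Step 5, this proves (b).
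\end{proof}

\section{Proof of the Bahadur representation}\label{app:upper}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
In every stage $w_t=0$ when $A_t=0$. Hence $w_tY_t=w_tX_t^\top\theta+w_t\cE_t$.

\medskip\noindent\textbf{Averaging stage.}
Summing \eqref{eq:stage1} gives $n^{-1}\sum_{t\le n}w_tX_t=c-r_n$, so
\begin{equation}\label{eq:id1}
\frac1n\sum_{t\le n}w_tY_t=\psi-r_n^\top\theta+M .
\end{equation}
Expanding the squares in \eqref{eq:stage1} gives
\begin{equation}\label{eq:energy}
\|u_t\|^2=\|v_t\|^2-\eta w_t^2(2+\eta\|X_t\|^2),\qquad \|v_t\|^2=\|u_{t-1}\|^2+2\eta\,c^\top v_t-\eta^2 .
\end{equation}
These identities telescope to $\sum_{t\le n}w_t^2\le\sum_{t\le n}c^\top v_t$. They also show that $\|u_t\|\le\|v_t\|\le\|u_{t-1}\|+\eta$, so $\|r_n\|\le1$.

By $(1+x)^{-2}\ge1-2x$, \eqref{eq:mom} and $\Sigma_t\succeq(\eps/L)I_p$,
\begin{equation}\label{eq:wlower}
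\E_{t-1}w_t^2\ge v_t^\top\Sigma_tv_t-C\eta p\|v_t\|^2\ge\kappa\,v_t^\top\Sigma_tv_t,\qquad \kappa:=1-C_1\eta p,
\end{equation}
for a constant $C_1\ge1$. Since $\eta p=\eta_0(p/n)^{1/3}$, the choice $\eta_0=1/(2C_1)$ gives $\kappa\ge1/2$ and $\kappa^{-1}\le1+(p/n)^{1/3}$. Moreover,
\[
2c^\top v_t\le\kappa^{-1}c^\top\Sigma_t^{-1}c+\kappa\,v_t^\top\Sigma_tv_t\le\kappa^{-1}c^\top\Sigma_t^{-1}c+\E_{t-1}w_t^2 .
\]
Combining this with the telescoped inequality yields
\begin{equation}\label{eq:qv}
\sum_{t\le n}w_t^2\le\kappa^{-1}\sum_{t\le n}c^\top\Sigma_t^{-1}c+\sum_{t\le n}\big(\E_{t-1}w_t^2-w_t^2\big).
\end{equation}
We have $\E M^2=n^{-2}\sum_{t\le n}\E w_t^2$ and $c^\top\Sigma_t^{-1}c\le V/\eps$. Taking expectations in \eqref{eq:qv} proves the bounds on $\E M^2$.

Next, \eqref{eq:energy} and \eqref{eq:wlower} give
\[
\E_{t-1}\|u_t\|^4\le\|v_t\|^2\,\E_{t-1}\|u_t\|^2\le(1-\eta\eps/L)\|v_t\|^4 .
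\]
By Minkowski's inequality, $(\E\|v_{t+1}\|^4)^{1/4}\le\{1-\eta\eps/(4L)\}(\E\|v_t\|^4)^{1/4}+\eta$. Hence $(\E\|v_t\|^4)^{1/4}\le4L/\eps$ for all $t\le n$, and
\begin{equation}\label{eq:rn}
\max_{t\le n}\E w_t^4\le C,\qquad \E\|r_n\|^2\le\frac{C}{(\eta n)^2}.
\end{equation}

\medskip\noindent\textbf{Bias removal stage.}
We have $1+\xi_t=(1+\omega)(1-A_t)$ and $(1+\omega)(1-\eps)=1$. The exploration floor therefore gives $\E\{(1+\xi_t)^2\mid\cH_{t-1},X_t\}\le1+\omega$. As $P_t$ is an orthogonal projection,
\[
\|(I_p+\xi_tP_t)r_{t-1}\|^2=\|r_{t-1}\|^2+\{(1+\xi_t)^2-1\}\,r_{t-1}^\top P_tr_{t-1}.
\]
Using $\E P_t=I_p/p$, we obtain
\begin{equation}\label{eq:contract}
\E_{t-1}\|r_t\|^2\le\rho^2(1+\omega/p)\|r_{t-1}\|^2=\rho\|r_{t-1}\|^2 .
\end{equation}
By \eqref{eq:stage2}, $r_t+w_tX_t=\rho(I_p+\omega P_t)r_{t-1}=r_{t-1}+\rho\omega(P_t-I_p/p)r_{t-1}$. Multiplying by $\theta^\top$ and summing,
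\begin{equation}\label{eq:id2}
\sum_{t=n+1}^{n+m}w_tY_t=r_n^\top\theta-r_{n+m}^\top\theta+R_1,\qquad R_1=\sum_{t=n+1}^{n+m}\big\{w_t\cE_t+\rho\omega\,\theta^\top(P_t-I_p/p)r_{t-1}\big\}.
\end{equation}
The summands of $R_1$ are martingale differences. By \eqref{eq:mom}, their conditional variances are at most $C\|r_{t-1}\|^2/p^2$. Thus \eqref{eq:contract} and \eqref{eq:rn} give
\[
\E R_1^2\le\frac{C\,\E\|r_n\|^2}{p^2(1-\rho)}\le\frac{C}{p(\eta n)^2}\le\frac Cn\Big(\frac pn\Big)^{1/3}.
\]

\medskip\noindent\textbf{Nominal weighting stage.}
Let $r=r_{n+m}$ and $R_2=\sum_{t>n+m}w_tY_t-r^\top\theta$. From \eqref{eq:contract} and $\|r_n\|\le1$ we have $\E\|r\|^2\le\rho^m$. In each of the last $p$ rounds,
\[
\big|\E_{t-1}(pw_tY_t)-r^\top\theta\big|=\eps^{-1}\big|\E_{t-1}\big[(\pi_t-\eps)(X_t^\top\Sigma^{-1}r)(X_t^\top\theta)\big]\big|\le Cp^{-\beta}\|r\|,
\]
and $\E_{t-1}(pw_tY_t)^2\le C\|r\|^2$. Splitting $R_2$ into its predictable and martingale parts gives
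\[
\E R_2^2\le C(p^{-2\beta}+p^{-1})\rho^m\le Cp^{-2\beta}\rho^m .
\]
If $\beta=0$ and the weights are set to zero, then $R_2=-r^\top\theta$ satisfies the same bound. Adding \eqref{eq:id1} and \eqref{eq:id2} shows that $\hat\psi-\psi=M+R_1+R_2$, which completes the proof.
\end{proof}

\section{Proofs of the minimax results}\label{app:main}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Upper bounds.} For $m\le Cp\ell$ we have $(1+\omega/p)^{-m}\le Ce^{-\omega m/p}$. If $\tau\le\tau^*$, apply Theorem~\ref{thm:upper} with $n=p$ and $m=T-2p$. Since $2\beta+\omega\tau\le1$,
\[
\cR_T\le C/p+Cp^{-2\beta}e^{-\omega T/p}=p^{-2\beta-\omega\tau+o(1)}.
\]
If $\tau>\tau^*$, take $m=\lceil T^*+p\sqrt\ell\,\rceil$. Then $n=(1+o(1))(T-T^*)$, $p/n\to0$, and
\[
p^{-2\beta}e^{-\omega m/p}\le p^{-1}e^{-\omega\sqrt\ell}=o(1/T).
\]
Hence $\E R^2=o(\sigma_T^2)$ and $\E M^2\le(1+o(1))\sigma_T^2$, uniformly over $\Theta\times\Pi_\beta$.

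\medskip\noindent\textbf{Lower bound for $\tau<\tau^*$.}
Apply Theorem~\ref{thm:erase} with $n=0$, $k=2$ and $\psi_1=-\psi_2=\delta$. Here $\delta^2=p^{-2\beta-\omega\tau+o(1)}$, which is much larger than $1/T$. The two laws of $\cH_T$ are within total variation distance $o(1)$. So for any estimator there is an $i$ for which $\hat\psi\psi_i\le0$ with probability at least $1/2-o(1)$ under $\Lambda_i$. Since $|\psi-\psi_i|\le\delta/2$ with probability $1-o(1)$, we get $\cR_T\ge(1/8-o(1))\delta^2$.

\medskip\noindent\textbf{Lower bound for $\tau>\tau^*$.}
Let $\Psi\ge0$ be bounded, Lipschitz, even, and nondecreasing on $[0,\infty)$. With $Z\sim\N(0,1)$, we claim that any estimators satisfy
\begin{equation}\label{eq:lam}
\liminf_{p\to\infty}\ \sup_{\Theta\times\Pi_\beta}\E\Psi\Big(\frac{\hat\psi-\psi}{\sigma_T}\Big)\ge\E\Psi(Z).
\end{equation}
Apply Theorem~\ref{thm:erase} with $m=\lfloor T^*-p\sqrt\ell\,\rfloor$ and $n=T-m$. Then $\cI\sigma_T^2\to1$ and
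\[
\delta\sqrt p\ge e^{\omega\sqrt\ell/2}\ell^{-7}\to\infty .
\]
For any fixed $g_1,\dots,g_k\in\R$, the values $\psi_i=g_i/\sqrt\cI$ therefore satisfy \eqref{eq:delta} for large $p$. Under $\Lambda_i$ we have $(\hat\psi-\psi)/\sigma_T=\hat\psi/\sigma_T-g_i+o_p(1)$. Composing $\hat\psi/\sigma_T$ with $\mathsf K$ gives a randomized estimator $\hat g(W)$. So the left side of \eqref{eq:lam} is at least
\[
\inf_{\hat g}\max_{i\le k}\E_{W\sim\N(g_i,1)}\Psi\big(\hat g(W)-g_i\big).
\]
It is thus at least the Bayes risk of every finitely supported prior in the model $W\sim\N(g,1)$.

The risk of $\hat g$ is Lipschitz in $g$, with a constant that depends only on $\Psi$. By discretization, the bound extends to the prior $\N(0,K)$. The posterior is then normal with variance $K/(1+K)$, and its mean minimizes the posterior loss because $\Psi$ is even and monotone. The Bayes risk is $\E\Psi(Z\sqrt{K/(1+K)})$. Letting $K\to\infty$ proves \eqref{eq:lam}. Taking $\Psi(x)=\min(x^2,K')$ and letting $K'\to\infty$ gives $\cR_T\ge(1-o(1))\sigma_T^2$.

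\medskip\noindent\textbf{Lower bound for $\tau=\tau^*$.}
An estimator may ignore the last rounds, so $\cR_T$ is nonincreasing in $T$. Part (b) at the horizon $\lceil2T^*\rceil$ gives $\cR_T\ge p^{-1+o(1)}$, as required.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:ci}}

\begin{proof}
The converse follows from \eqref{eq:lam}, since $\ID\{|x|>z\}$ is an increasing limit of admissible functions $\Psi$.

For the direct part, $n^2\bar Q-\kappa^{-1}nV/\eps\ge C^{-1}n(p/n)^{1/4}$ for large $p$. By \eqref{eq:rn}, the martingale in \eqref{eq:qv} has variance at most $Cn$. Chebyshev's inequality gives $\Pr(Q>\bar Q)\le C/\sqrt{np}$.

Let $w_t'=w_t\ID\{n^{-2}\sum_{t'\le t}w_{t'}^2\le\bar Q\}$, and define $M'$ and $Q'$ from these weights, so that $Q'\le\bar Q$. Each $w_t'$ is determined by $(\cH_{t-1},X_t,A_t)$. Successive conditioning gives $\E\exp(\mathrm iuM'+u^2Q'/2)=1$ for every $u\in\R$. Consequently,
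\[
\E\exp\big[\mathrm iu\{M'+(\bar Q-Q')^{1/2}N\}\big]=e^{-u^2\bar Q/2},
\]
so the variable in braces is exactly $\N(0,\bar Q)$. On $\{Q\le\bar Q\}$ it equals $\tilde\psi-\psi-R$. Finally, $\bar Q/\sigma_T^2\to1$ and $\E R^2=o(\sigma_T^2)$. All these bounds are uniform over $\Theta\times\Pi_\beta$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:bench}}

\begin{proof}
With $m=0$, Theorem~\ref{thm:erase} uses only the policy $\pi_t\equiv\eps$. The argument for \eqref{eq:lam}, with $V/(\eps T)$ in place of $\sigma_T^2$, gives the lower bound in both cases.

(a) Write $A_t=\ID\{U_t\le\pi_t\}$ with independent uniform variables $U_t$. Apply \eqref{eq:cov} to $x_t=\ID\{U_t\le\eps\}X_t$. With probability at least $1-2e^{-p}$, the matrix $S=\sum_tA_tX_tX_t^\top$ satisfies $S\succeq(1-C\sqrt{p/T})\eps T\Sigma$. The design is independent of the noise, so least squares has conditional risk $c^\top S^{-1}c$. Clip it to $[-B,B]$, and use zero if $S$ is singular. The risk is then at most $(1+o(1))V/(\eps T)+8B^2e^{-p}$.

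(b) We use the augmented inverse probability weighted estimator. Let $n_0=\lceil\sqrt{pT}\rceil=o(T)$ and $\tilde\theta=n_0^{-1}\sum_{t\le n_0}(A_t/\pi_t)\Sigma^{-1}X_tY_t$. Each summand has conditional mean $\theta$, so $\E\|\tilde\theta-\theta\|^2\le Cp/n_0=o(1)$. Estimate $\psi$ by
\[
c^\top\tilde\theta+\frac1{T-n_0}\sum_{t>n_0}\frac{A_t}{\pi_t}\,c^\top\Sigma^{-1}X_t\,(Y_t-X_t^\top\tilde\theta).
\]
Each summand here has conditional mean $c^\top(\theta-\tilde\theta)$ and conditional second moment at most $V/\eps+C\|\tilde\theta-\theta\|^2$. The risk is therefore at most $(1+o(1))V/(\eps T)$.
\end{proof}

\section{Proofs for the examples}

\subsubsection*{Proof of Corollary~\ref{cor:contrast}}

\begin{proof}
For the upper bounds, apply the estimator with $\beta=0$ to each arm and subtract. For the lower bounds, the priors of Theorem~\ref{thm:erase} with $\beta=0$ have $\theta_0^*=0$, so the contrast equals $\psi$. They also have $\pi_t\le\eps+1/\ell\le1-\eps$ for large $p$. The proof of Theorem~\ref{thm:main} then applies as written.
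\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:logit}}

\begin{proof}
A standard logistic variable has the law of $\varsigma\cE$, where $\cE\sim\N(0,1)$ and, independently, $\varsigma/2$ has the Kolmogorov distribution \citep{andrews1974}. The distribution function of the latter is $\sqrt{2\pi}\,x^{-1}\sum_{j\ge1}\exp\{-(2j-1)^2\pi^2/(8x^2)\}$. We may therefore write
\[
Y_t=\operatorname{sign}(Y_t^\circ),\qquad Y_t^\circ=X_t^\top\theta^*_{A_t}+\varsigma_t\cE_t,
\]
where $\min_{t\le T}\varsigma_t\ge1/\ell$ with probability $1-o(1)$.

Run the construction of Appendix~\ref{app:erase} with $n=0$, $k=2$, $s=\ell^{-2}p^{-1/2}$, and $\ell^{-8}$ in place of $\ell^{-7}$ in \eqref{eq:delta}. After each action, add $(\varsigma_t,Y_t^\circ)$ to the record. In \eqref{eq:kalman}, replace $(X_t,Y_t)$ by $(X_t/\varsigma_t,Y_t^\circ/\varsigma_t)$. Step 2 is unchanged, because $\varsigma_t$ is independent of everything drawn before it.

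Add the event $\{\min_t\varsigma_t\ge1/\ell\}$ to $\Omega$. In \eqref{eq:iso}, the coefficient $s^2$ in the parenthesis becomes $s^2\ell^2=1/(p\ell^2)$, so the final bound is the same. Now $q_t\ge1/(C\ell^2)$, and the extra factor $\ell$ is offset by the smaller $\delta$, so \eqref{eq:good} still holds. In Step 5, define $\pi_t$ by conditioning on $\theta$, $X_t$ and the history of binary rewards. This gives a policy in $\Pi_\beta$ for the logistic model. The two-point argument in Appendix~\ref{app:main} yields $\cR_T\ge(1/8-o(1))\delta^2=p^{-2\beta-\omega\tau+o(1)}$.
\end{proof}

\end{document}
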